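# The Exact Oracle Complexity of Mixed and Finite-Sum Optimization for Smooth Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, how many gradients are needed to minimize an average of $n$ smooth convex losses. The classical lower bound $\Omega(n+\sqrt{n/\epsilon})$ is not attainable in general: every randomized algorithm needs $\Omega(n\log\log n)$ gradients to reach accuracy $1/n$. Behind this lies a staircase law. For every non-integer $s>1$, the optimal error after $s$ passes over the data is of order $n^{-1+2^{-\lfloor s\rfloor}}$, which is polynomially larger than the previous lower bound $\Omega(1/n)$. The same construction settles the strongly convex case. It also gives the minimax error of mixed optimization for every number of full and stochastic gradients.

Mahdavi's thesis [1] proposed *mixed optimization*, in which a few full gradients are used to reduce the variance of many stochastic gradients. Its MixedGrad algorithm reaches error $O(1/T)$ on smooth losses with $T$ stochastic calls and $O(\log T)$ full gradients. The thesis asks whether this is optimal, whether acceleration can give $O(1/T^2)$, and whether its algorithm EMGD for strongly convex losses is optimal. Later methods need only $O(\log\log T)$ full gradients to reach $O(1/T)$, but the known lower bounds do not exclude that a constant number would do. We prove matching lower bounds.

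Section 1 fixes the setting and Section 2 states the results. Section 3 describes the algorithm that attains the bounds, and Section 4 builds the hard instances. Section 5 derives the main theorems from three results whose proofs are deferred to Section 6. Section 7 concludes, and Section 8 discusses earlier work.

## 1. Setup and Motivation

We consider the problem
$$
\min_{\mathbf w\in\mathcal W}\;F(\mathbf w)=\frac1n\sum_{i=1}^n f_i(\mathbf w).
$$
Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $\beta$-smooth. The domain $\mathcal W$ is closed and convex and contains $\mathbf 0$, and some minimizer satisfies $\|\mathbf w_*\|\le R$. By rescaling we take $\beta=R=1$; in general, all errors below are multiplied by $\beta R^2$.

We use three oracles:

- the **full oracle** maps $\mathbf w$ to $(F(\mathbf w),\nabla F(\mathbf w))$;
- the **component oracle** maps $(i,\mathbf w)$ to $(f_i(\mathbf w),\nabla f_i(\mathbf w))$;
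- the **function oracle** of [1] returns the entire function $f_i$ for a uniformly random $i$.

Algorithms may be randomized and adaptive, with unlimited memory and computation. The *error* of an algorithm with output $\widehat{\mathbf w}$ is the supremum of $\mathbb E F(\widehat{\mathbf w})-F(\mathbf w_*)$ over all instances in all dimensions. Our upper bounds hold for every $\mathcal W$. Our lower bounds hold for $\mathcal W=\mathbb R^d$ and for the unit ball, even if queries outside $\mathcal W$ are allowed.

Let $N(n,\epsilon)$ be the least number of component queries that achieves error $\epsilon$ when no other oracle is available. The best bounds known to us [8, 12] are
$$
\Omega\big(n+\sqrt{n/\epsilon}\big)\;\le\; N(n,\epsilon)\;\le\; O\big(n\log\log n+\sqrt{n/\epsilon}\big).
$$
For a fixed budget, the gap in accuracy is polynomial. After a constant number of passes, the lower bound permits error $O(1/n)$, while the algorithms give only $n^{-1+\Omega(1)}$. This leads to the following question.

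> *Can a bounded number of passes over the data, or of full gradients, deliver the whole benefit of smoothness? If not, what does each additional pass buy?*

Throughout, $c$ denotes a positive universal constant that may change from line to line, and $\asymp$ denotes equality up to universal constants.

## 2. Main Results on Oracle Complexity

Define
$$
P(n,\epsilon)=\log_2\Big(2+\frac{\log n}{\log(2+n\epsilon)}\Big).
$$

**Theorem 1 (Finite Sums).** *For all $n\ge1$ and $0<\epsilon\le c$,*
$$
N(n,\epsilon)\asymp n\,P(n,\epsilon)+\sqrt{n/\epsilon}.
$$
*In particular, $N(n,1/n)=\Theta(n\log\log n)$.*

**Theorem 2 (Staircase Law).** *Fix a non-integer $s>1$. As $n\to\infty$, the optimal error with at most $sn$ component queries is*
$$
\Theta\big(n^{-1+2^{-\lfloor s\rfloor}}\big),
$$
*where the constants depend only on $s$.*

The optimal errors are therefore $n^{-1/2},n^{-3/4},n^{-7/8},\dots$, and the exponent improves only when another pass is completed.

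**Theorem 3 (Mixed Optimization).** *Let $m\ge1$ and $T\ge4$. Put $\ell=\log_2\log_2T$ and $K=1+\max(m-\ell,0)$. In the worst case over $n$, the optimal error with $m$ full queries and $T$ component queries is*
$$
\asymp\ \frac{T^{2^{-m}}}{K(T+K)}.
$$
*The upper bound uses only uniformly random indices, so it also holds with $T$ calls to the function oracle. With $m$ full queries and $T$ calls to the function oracle, every algorithm has error at least $c\,T^{2^{-m}}/(K^2T)$.*

This has three consequences for the questions in [1].

- With either stochastic oracle, the rate $O(1/T)$ is achievable if and only if $m\ge\log_2\log_2T-O(1)$.
- With $m=\Theta(\log T)$, the optimal error is $\Theta(1/(T\log T))$ for component queries. It is $\Omega(1/(T\log^2T))$ even for the function oracle.
- The rate $O(1/T^2)$ requires $m=\Omega(T)$ for component queries, and $m=\Omega(\sqrt T)$ for the function oracle.

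**Theorem 4 (Strongly Convex Losses).** *Suppose also that $F$ is $(1/\kappa)$-strongly convex, with $\kappa\ge6$. For all $n\ge1$ and $0<\epsilon\le c/\kappa$, the optimal number of component queries is*
$$
\asymp\ n\,P(n,1/\kappa)+\frac{n\log\frac1{\kappa\epsilon}}{\log\big(1+\sqrt{n/\kappa}\big)}.
$$
*Moreover, every algorithm with $m\ge1$ full queries and $T\ge1$ stochastic calls has error at least*
$$
\frac1{16\kappa}\big(1+\sqrt{n/\kappa}\big)^{-24m},
$$
*where $n=\lceil4000T/m\rceil$ for the component oracle and $n=2000T$ for the function oracle.*

Suppose that $\kappa$ is large, $\epsilon\le\kappa^{-2}$, and $m=O(\log(1/\epsilon))$ as in EMGD. The last bound then forces $\Omega(\kappa\log(1/\epsilon))$ component queries. So the factor $\kappa^2$ of EMGD, which SVRG [4] lowers to $\kappa$, cannot be lowered further.

## 3. The Accelerated Mixed Gradient Algorithm

The upper bounds use known ideas: the inner step of [6] and the weights of [8]. We give the algorithm and its analysis because Theorems 2 and 3 cannot afford to waste even one full gradient. Let $\Pi$ be the projection onto $\mathcal W$.

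**Algorithm 1.** The input is a list of epoch lengths $b_1,\dots,b_m$. Set $A_0=1$, $\mathbf z=\widetilde{\mathbf w}_0=\mathbf 0$ and $\bar{\mathbf w}_0=\Pi(-\nabla F(\mathbf 0))$. For $k=1,\dots,m$:

1. Obtain $\nabla F(\widetilde{\mathbf w}_{k-1})$. For $k=1$ this is the gradient already used above.
2. Set $A_k=A_{k-1}+\sqrt{A_{k-1}b_k}$, $\alpha=1-A_{k-1}/A_k$ and $\eta=(1-\alpha)/(3\alpha)$.
3. Repeat $b_k$ times:
   - set $\mathbf y=(1-\alpha)\bar{\mathbf w}_{k-1}+\alpha\mathbf z$ and draw $i$ uniformly;
   - set $\mathbf g=\nabla f_i(\mathbf y)-\nabla f_i(\widetilde{\mathbf w}_{k-1})+\nabla F(\widetilde{\mathbf w}_{k-1})$;
   - update $\mathbf z\leftarrow\Pi(\mathbf z-\eta\mathbf g)$ and record $(1-\alpha)\bar{\mathbf w}_{k-1}+\alpha\mathbf z$.
4. Let $\bar{\mathbf w}_k=\widetilde{\mathbf w}_k$ be the average of the points recorded in this epoch.

The output is $\bar{\mathbf w}_m$. The algorithm makes $m$ full queries and $2\sum_kb_k$ component queries.

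**Lemma 5.** *Let $\Delta_k=F(\bar{\mathbf w}_k)-F(\mathbf w_*)$, and let $\mathbf z_k$ be the value of $\mathbf z$ after epoch $k$. For any $A_{k-1}>0$, conditionally on the start of the epoch,*
$$
\mathbb E\big[A_k\Delta_k+\tfrac32\|\mathbf z_k-\mathbf w_*\|^2\big]\le A_{k-1}\big(\Delta_{k-1}+\tfrac12\|\bar{\mathbf w}_{k-1}-\widetilde{\mathbf w}_{k-1}\|^2\big)+\tfrac32\|\mathbf z_{k-1}-\mathbf w_*\|^2 .
$$
*In particular, Algorithm 1 has error at most $4/A_m$.*

We will use two elementary consequences of the recursion for $A_k$:
$$
A_k\ge\sqrt{A_{k-1}b_k},\qquad \sqrt{A_k}\ge\sqrt{A_{k-1}}+\tfrac13\sqrt b\quad\text{for }0\le b\le\min(b_k,A_{k-1}).\tag{1}
$$

## 4. The Hard Instances

The minimizer will consist of hidden directions that must be found one level at a time. At level $j$, a hidden set of $n_j$ losses pushes the solution along $n_j$ orthogonal vectors, so their combined force is proportional to $\sqrt{n_j}$. The $n_{j+1}$ losses of the next level all push back along one common direction, so their force is proportional to $n_{j+1}$.

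The forces balance when $n_{j+1}\approx\sqrt{n_j}$. This produces about $\log_2\log_2n$ levels, of widths $n,\sqrt n,n^{1/4},\dots$. We arrange that each level costs one pass.

### 4.1 Designs

A *design* for $n$ losses has levels $j=0,\dots,L$. Level $j$ has a width $n_j$ and a quorum $q_j$, which are integers with $1\le q_j\le n_j\le n$. It also has a slope $\sigma_j>0$ and a radius $r_j>0$. Put $\rho_j=(q_j-1)/n_j$ and $n_{L+1}=\sigma_{L+1}=0$. We require
$$
\lambda_j:=\frac{\sqrt{n_j}\,\sigma_j-n_{j+1}\sigma_{j+1}}{n\,r_j}\in[0,1]\qquad(0\le j\le L),\tag{2}
$$
$$
\theta_j:=r_j-2\sigma_{j+1}-\frac{r_{j+1}}{\sqrt{n_{j+1}}}>r_j\sqrt{\rho_j}\qquad(0\le j<L).\tag{3}
$$
The *gap* of the design is
$$
G=\frac{(1-\rho_L)\sqrt{n_L}\,\sigma_Lr_L}{12\,n\sum_jr_j^2}.
$$

### 4.2 Words

We hide the directions by Shamir's secret sharing [17]. Let $Z$ be a large integer, fixed in Section 6.2. Let $\mathcal U_{-1}$ consist of a single element, called the root.

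Given $\mathcal U_{j-1}$, take a prime field $\mathbb F_j$ with more than $n$ elements, large enough to encode injectively all triples
$$
(\text{parent},\ \text{support},\ \text{key})\in\mathcal U_{j-1}\times\binom{[n]}{n_j}\times[Z].
$$
The set $\mathcal U_j$ of *words* of level $j$ consists of the polynomials over $\mathbb F_j$ of degree less than $q_j$ whose constant term encodes such a triple.

For a word $\omega$, write $S(\omega)$ for its support, and call the elements of $S(\omega)$ its *holders*. *Share $i$* of $\omega$ tells whether $i$ is a holder and, if so, gives the value $\omega(i)$.

Let $E_j$ be the Euclidean space with standard basis $\{\mathbf e_{i,a}:i\in[n],\,a\in\mathbb F_j\}$. For $\omega\in\mathcal U_j$ define the nonnegative unit vectors
$$
\mathbf v_i(\omega)=\mathbf e_{i,\omega(i)},\qquad \mathbf u(\omega)=\frac1{\sqrt{n_j}}\sum_{i\in S(\omega)}\mathbf v_i(\omega).
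$$
Distinct words agree at no more than $q_j-1$ points, so
$$
\langle\mathbf u(\omega),\mathbf u(\omega')\rangle\le\rho_j\qquad(\omega\ne\omega').\tag{4}
$$

### 4.3 Losses

Draw a random table $\pi$ with independent entries. For each $\omega\in\mathcal U_{j-1}$ with $0\le j\le L$, the entry $\pi(\omega)$ is uniform among the words of level $j$ with parent $\omega$. The *true words* are $\omega_{-1}=\text{root}$ and $\omega_j=\pi(\omega_{j-1})$. The other entries are decoys, which keep the true words hidden even when entire losses are revealed.

For $1\le j\le L$, let $C_{j,i}$ be the set of pairs $(\mathbf y,\mathbf y')\in E_{j-1}\times E_j$ such that $\mathbf y\ge0$, $\mathbf y'\ge0$, $\|\mathbf y\|\le r_{j-1}$, and
$$
\langle\mathbf y,\mathbf u(\omega)\rangle-\langle\mathbf y',\mathbf v_i(\pi(\omega))\rangle\le\theta_{j-1}\quad\text{for all }\omega\in\mathcal U_{j-1}\text{ with }i\in S(\pi(\omega)).\tag{5}
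$$
This set is closed and convex and contains the origin. For $\mathbf w=(\mathbf w_0,\dots,\mathbf w_L)\in\prod_jE_j$, define
$$
3f_i(\mathbf w)=-\sigma_0\,\mathbb I[i\in S(\omega_0)]\,\langle\mathbf w_0,\mathbf v_i(\omega_0)\rangle+\sum_{j=1}^L\tfrac12\operatorname{dist}^2\big((\mathbf w_{j-1},\mathbf w_j),C_{j,i}\big)+\sum_{j=0}^L\tfrac{\lambda_j}2\|\mathbf w_j\|^2 .
$$
The loss $f_i$ depends on each entry of $\pi$ only through share $i$ of that entry. Finally, we rescale it to $f_i(r\mathbf w)/r^2$, where $r^2=\sum_jr_j^2$.

All of our lower bounds come from the following theorem.

**Theorem 6.** *Fix a design. The rescaled losses are convex and $1$-smooth, and $F$ has a global minimizer of norm $1$.*

*Consider an algorithm that is given the functions $f_i$ for $i$ in a set $I$ independent of $\pi$, with $|I|\le x_0$. It then makes at most $m$ full queries and $T$ component queries. Let $x\in[x_0,n]$ be an integer. Let $\gamma_j$ be the probability that a uniformly random $n_j$-subset of $[n]$ has at least $q_j$ elements in $[x]$. If*
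$$
\Gamma:=L+1-m-\frac{T}{x+1-x_0}>0\qquad\text{and}\qquad\sum_{j=0}^L\gamma_j\le\frac\Gamma2,
$$
*then, for large enough $Z$, the error of the algorithm is at least $G/4$.*

## 5. Analysis of Oracle Complexity

We take Theorem 6 for granted in this section. We first put it in a more convenient form and supply the designs.

**Corollary 7.** *Suppose that $q_j\ge n_j/4$ for all $j$. The error is at least $G/4$ in each of the following cases.*

*(a) The algorithm makes only component queries, and at most $(L+1)n/32$ of them.*

*(b) For some $h>0$ we have $\sum_j1/n_j\le3h$, and the algorithm makes $m\le L+1-h/2$ full queries. In addition, it makes either $T$ component queries with $n\ge8000T/h$, or $T$ calls to the function oracle with $n\ge2000T$.*

*Proof.* The count defining $\gamma_j$ is hypergeometric. Its mean is $n_jx/n$, and its variance is at most its mean.

For (a), take $x_0=0$ and $x=\lfloor n/16\rfloor$. Then $\Gamma\ge(L+1)/2$, and Markov's inequality gives $\gamma_j\le1/4$.

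For (b), take $x=\lfloor n/2000\rfloor$. Chebyshev's inequality gives $\gamma_j\le64x/(n\,n_j)$, so $\sum_j\gamma_j\le h/8$. With component queries, $x_0=0$ and $T/(x+1)\le h/4$, so $\Gamma\ge h/4$. With the function oracle, let $I$ be the set of sampled indices, drawn in advance. Then $x_0=T\le x$, there are no component queries, and $\Gamma\ge h/2$. ∎

**Lemma 8.** *Let $J,p,h\ge1$ be integers such that $p=1$ or $h=1$, and $(4p)^{2^{J-1}}\le4n$. Let $H\ge4h$, and let $\vartheta>0$ satisfy*
$$
\sqrt\vartheta\le1-\frac1{2H}-\frac1{4\sqrt p}.
$$
*Then there is a design with $L+1=J+h$, $q_j=\lceil\vartheta n_j\rceil$, $\min_jn_j\ge p$, $\sum_j1/n_j\le3h$, and*
$$
G\ge\frac{(1-\vartheta)\sqrt p}{5000\,n\,h\,H}.
$$

Taking $H=4h$ and $\vartheta=1/4$ gives two families.

- **Short designs.** For $1\le J\le\log_2\log_2(4n)$, take $h=1$ and $p=\lfloor(4n)^{2^{1-J}}/4\rfloor\ge1$. Then $L=J$ and $\sqrt p\ge n^{2^{-J}}/3$, so $G\ge c\,n^{-1+2^{-J}}$.
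- **Long designs.** For any $h\ge1$, take $p=1$ and $J=\lfloor\log_2\log_2(4n)\rfloor$. Then $G\ge c/(nh^2)$.

### Proof of Theorem 1

*Lower bound.* We apply Corollary 7(a) three times.

First, the design with $L=0$, $n_0=q_0=r_0=1$ and $\sigma_0=n$ has $\lambda_0=1$ and $G=1/12$. Hence $N(n,\epsilon)\ge n/32$ for $\epsilon<1/48$.

Second, take the long design with $h=\lfloor c/\sqrt{n\epsilon}\rfloor$, where $c$ is small enough that $G/4>\epsilon$. If $h\ge1$, this gives $N(n,\epsilon)=\Omega(\sqrt{n/\epsilon})$. If $h=0$, that bound follows from the first one.

Third, let $C_0$ be a large constant, and let $J\ge1$ be the largest integer with
$$
2^J\le\frac{\log n}{\log(C_0(2+n\epsilon))}.
$$
If there is no such integer, then $P(n,\epsilon)=O(1)$ and the first bound suffices. Otherwise $P(n,\epsilon)=O(J)$ and $n^{2^{-J}}\ge C_0n\epsilon$. The short design then has $G/4>\epsilon$, so $N(n,\epsilon)\ge Jn/32$.

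*Upper bound.* Run Algorithm 1 with $b_k=n$, so that an epoch costs $3n$ component queries. By (1), $A_k\ge n^{1-2^{-k}}$. After $\lceil P(n,\epsilon)\rceil$ epochs,
$$
A_k\ge\frac n{2+n\epsilon}\ge\frac13\min(n,1/\epsilon).
$$
While $A_k\le n$, each epoch at least doubles it, so four more epochs give $A_k\ge\min(n,4/\epsilon)$. Once $A_k\ge n$, each epoch increases $\sqrt{A_k}$ by at least $\sqrt n/3$. Hence $A_k\ge4/\epsilon$ after at most $1+6/\sqrt{n\epsilon}$ further epochs, and Lemma 5 applies. ∎

### Proof of Theorem 3

*Lower bound.* We use Corollary 7(b), with $n=\lceil8000T/h\rceil$ for the component oracle and $n=2000T$ for the function oracle.

If $m\le\ell$, then $K=1$. Take the short design with $J=m$ and $h=1$. Since $n\asymp T$, its gap is at least $c\,T^{-1+2^{-m}}$.

If $m>\ell$, then $T^{2^{-m}}\le2$. Take the long design with $h=\lceil4K\rceil$. We must check that $m=K-1+\ell$ is at most $J+h/2$. This is clear if $K\ge\ell$. If $K<\ell$, then $h\le5\ell$, so $n\ge\sqrt T$ and $J>\ell-2$. Thus $m<J+K+1\le J+h/2$.

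The gap is at least $c/(nh^2)$. This is at least $c/(K(T+K))$ for the component oracle, and at least $c/(K^2T)$ for the function oracle.

*Upper bound.* Note that $K\le m$. If $m>3T/8$, then $K(T+K)\le4m^2$. In this case Nesterov's method suffices, since it has error $O(1/m^2)$ with $m$ full gradients [16].

Otherwise let $m_0=\min(m,\lceil\ell\rceil)$, and run Algorithm 1 with
$$
b_k=\big\lceil 2^{k-m_0}\,T/32\big\rceil\quad(k\le m_0),\qquad b_k=\lceil T/(16K)\rceil\quad(k>m_0).
$$
Since $m-m_0\le K$, this uses at most $T/4+2m\le T$ component queries. By (1),
$$
\log A_{m_0}\ge\sum_{a=0}^{m_0-1}2^{-a-1}\log\frac{T}{32\cdot2^a}\ge(1-2^{-m_0})\log T-\log64 .
$$
If $m=m_0$, then $K<2$ and Lemma 5 gives the claim.

If $m>m_0$, then $A_{m_0}\ge T/128$ and $m-m_0>K-2$. Apply the second inequality of (1) with $b=T/(128K)$. It gives
$$
\sqrt{A_m}\ge\tfrac13(3+m-m_0)\sqrt b\ge\tfrac13K\sqrt b,
$$
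so $A_m\ge KT/1152$. Since $K\le T$, Lemma 5 gives the claim. ∎

### Proof of Theorem 2

Let $J=\lfloor s\rfloor$. For the upper bound, apply Theorem 3 with $m=J$ and $T=\lfloor(s-J)n\rfloor$, computing each full gradient with $n$ component queries.

For the lower bound, choose $\delta>0$ with $(J+1)(1-2\delta)>s$. Apply Lemma 8 with
$$
h=1,\qquad p=\lfloor(4n)^{2^{1-J}}/4\rfloor,\qquad H=4/\delta,\qquad\vartheta=1-\delta.
$$
Since $p\to\infty$, its hypotheses hold for large $n$, and $G\ge c\,\delta^2n^{-1+2^{-J}}$.

In Theorem 6 take $m=x_0=0$ and $x=\lfloor(1-2\delta)n\rfloor$. Then $\Gamma\ge J+1-s/(1-2\delta)$, which is a positive constant. Chebyshev's inequality gives $\gamma_j\le1/(\delta^2p)$, which tends to zero. So the error is at least $G/4$ for large $n$. ∎

### Proof of Theorem 4

Write $\nu=\sqrt{n/\kappa}$.

*Lower bounds.* Define $\chi\in(0,1)$ by $\chi^{-1/2}-\chi^{1/2}=3\nu$. For any $L\ge0$, set
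$$
n_j=q_j=1,\qquad r_j=\chi^j,\qquad\sigma_j=\tfrac13(1-\chi)\chi^{j-1}.
$$
For $j<L$ we get $\theta_j=(1-\chi)\chi^j/3>0$ and $\lambda_j=3/\kappa$. At the last level,
$$
\lambda_L=\frac3{\kappa(1-\chi)}=\frac{1-\chi}{3n\chi}.
$$
The first expression is at most $1$ when $\chi\le1/2$, and the second is at most $1$ when $\chi>1/2$. So this is a design, and its losses are $(1/\kappa)$-strongly convex.

We have $\sum_jr_j^2\le1/(1-\chi)$ and $\chi^{-1/2}\le1+3\nu\le(1+\nu)^3$. Therefore
$$
G\ge\frac{\chi^{2L}}{4\kappa}\ge\frac{(1+\nu)^{-12L}}{4\kappa}.
$$
Corollary 7(b) with $h=L+1=2m$ gives the bound for mixed algorithms. Corollary 7(a), with the largest $L$ such that $(1+\nu)^{-12L}>16\kappa\epsilon$, gives the second term of the finite-sum bound.

For the first term, take any convex instance and replace $f_i$ by $(1-1/\kappa)f_i+\|\mathbf w\|^2/(2\kappa)$. The new instance is $1$-smooth and $(1/\kappa)$-strongly convex, and its minimizer has norm at most $1$. Error $\epsilon\le1/\kappa$ on the new instance implies error at most $2/\kappa$ on the old one.

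Theorem 1 therefore gives $\Omega(nP(n,1/\kappa))$ when $\kappa$ exceeds a constant. For bounded $\kappa$ we have $P(n,1/\kappa)=O(1)$. The one-level design in the proof of Theorem 1 is $(1/3)$-strongly convex and gives $\Omega(n)$.

*Upper bound.* By Theorem 1, $O(nP(n,1/\kappa)+n/\nu)$ queries reach error $1/\kappa$. We then continue Algorithm 1 in stages, with $b_k=n$. At the start of each stage we reset $\mathbf z=\bar{\mathbf w}$ and $A=\kappa$.

Strong convexity gives $\|\bar{\mathbf w}-\mathbf w_*\|^2\le2\kappa\Delta$. By Lemma 5, a stage that ends with weight $A$ multiplies $\mathbb E\Delta$ by at most $4\kappa/A$. There are two cases.

- If $\nu\ge16$, one epoch gives $A\ge\kappa\nu$, so the factor is at most $\nu^{-1/2}$.
- If $\nu<16$, each epoch multiplies $A$ by at least $1+\nu/3$ while $A\le8\kappa$. So a stage of $O(1/\nu)$ epochs halves $\mathbb E\Delta$.

In both cases $O\big(1+\log\frac1{\kappa\epsilon}/\log(1+\nu)\big)$ epochs suffice. The earlier cost $n/\nu$ is absorbed, because $\nu\ge\log(1+\nu)$. ∎

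## 6. Proofs of the Deferred Results

### 6.1 Proof of Lemma 5

Consider one inner step, and drop the epoch index. Let $\mathbf z^+$ be the updated point and $\mathbf w^+=\mathbf y+\alpha(\mathbf z^+-\mathbf z)$ the recorded point. Put $\boldsymbol\xi=\nabla F(\mathbf y)-\mathbf g$. Smoothness and the optimality condition of the projection give
$$
F(\mathbf w^+)\le F(\mathbf y)+\alpha\langle\nabla F(\mathbf y),\mathbf z^+-\mathbf z\rangle+\tfrac{\alpha^2}2\|\mathbf z^+-\mathbf z\|^2,
$$
$$
\langle\mathbf g,\mathbf z^+-\mathbf w_*\rangle\le\tfrac1{2\eta}\big(\|\mathbf z-\mathbf w_*\|^2-\|\mathbf z^+-\mathbf w_*\|^2-\|\mathbf z^+-\mathbf z\|^2\big).
$$
We have $\frac\alpha{2\eta}-\frac{\alpha^2}2\ge\frac{\alpha^2}{1-\alpha}$. Combining the two bounds, and applying Young's inequality to $\alpha\langle\boldsymbol\xi,\mathbf z^+-\mathbf z\rangle$, we obtain
$$
F(\mathbf w^+)\le F(\mathbf y)+\alpha\langle\mathbf g,\mathbf w_*-\mathbf z\rangle+\tfrac{1-\alpha}4\|\boldsymbol\xi\|^2+\tfrac{3\alpha^2}{2(1-\alpha)}\big(\|\mathbf z-\mathbf w_*\|^2-\|\mathbf z^+-\mathbf w_*\|^2\big).
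$$

Let $D=F(\bar{\mathbf w})-F(\mathbf y)-\langle\nabla F(\mathbf y),\bar{\mathbf w}-\mathbf y\rangle$. Since the losses are convex and $1$-smooth, $\mathbb E\|\nabla f_i(\mathbf y)-\nabla f_i(\bar{\mathbf w})\|^2\le2D$. Hence
$$
\mathbb E\|\boldsymbol\xi\|^2\le\mathbb E\|\nabla f_i(\mathbf y)-\nabla f_i(\widetilde{\mathbf w})\|^2\le4D+2\|\bar{\mathbf w}-\widetilde{\mathbf w}\|^2.
$$
By convexity and the definition of $\mathbf y$,
$$
F(\mathbf y)+\alpha\langle\nabla F(\mathbf y),\mathbf w_*-\mathbf z\rangle\le\alpha F(\mathbf w_*)+(1-\alpha)(F(\bar{\mathbf w})-D).
$$
On taking expectations, the terms in $D$ cancel and leave
$$
\mathbb EF(\mathbf w^+)-F(\mathbf w_*)\le(1-\alpha)\big(\Delta+\tfrac12\|\bar{\mathbf w}-\widetilde{\mathbf w}\|^2\big)+\tfrac{3\alpha^2}{2(1-\alpha)}\big(\|\mathbf z-\mathbf w_*\|^2-\mathbb E\|\mathbf z^+-\mathbf w_*\|^2\big).
$$
Average over the epoch, use convexity of $F$, and multiply by $A_k$. Since $A_k(1-\alpha)=A_{k-1}$ and $A_k\alpha^2=(1-\alpha)b_k$, the first claim follows.

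The initial projected gradient step satisfies $\Delta_0\le\frac12(\|\mathbf w_*\|^2-\|\bar{\mathbf w}_0-\mathbf w_*\|^2)$. So $\Delta_0\le1/2$ and $\|\bar{\mathbf w}_0\|\le2$. Telescoping gives $A_m\mathbb E\Delta_m\le\frac12+2+\frac32=4$. ∎

### 6.2 Proof of Theorem 6

We work with the losses before rescaling. Rescaling preserves smoothness, divides the norm of the minimizer by $r$, and divides errors by $r^2$.

**Step 1: smoothness.** For a closed convex set $C$, the function $\frac12\operatorname{dist}^2(\cdot,C)$ is convex and $1$-smooth. Its gradient at a point is that point minus its projection onto $C$.

In $3f_i$, the distance terms with odd $j$ act on disjoint blocks, and so do those with even $j$. The last sum is $1$-smooth by (2). Hence $f_i$ is convex and $1$-smooth.

**Step 2: the minimizer.** We show that $\mathbf w_*=(r_j\mathbf u(\omega_j))_{j=0}^L$ minimizes $F$. Fix $j\ge1$, and consider the pair formed by blocks $j-1$ and $j$ of $\mathbf w_*$.

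By (3), $r_{j-1}\rho_{j-1}<\theta_{j-1}$. Together with (4), this shows that the constraints (5) with $\omega\ne\omega_{j-1}$ hold at every point $(t\,\mathbf u(\omega_{j-1}),\mathbf y')$ with $0\le t\le r_{j-1}$ and $\mathbf y'\ge0$.

If $i\notin S(\omega_j)$, the pair therefore lies in $C_{j,i}$, and the distance term has zero gradient.

If $i\in S(\omega_j)$, the pair violates the constraint of $\omega_{j-1}$ by exactly $2\sigma_j$. Its projection onto that halfspace is
$$
\big((r_{j-1}-\sigma_j)\mathbf u(\omega_{j-1}),\ \ r_j\mathbf u(\omega_j)+\sigma_j\mathbf v_i(\omega_j)\big).
$$
This point lies in $C_{j,i}$, so it is also the projection onto $C_{j,i}$. The gradient of the distance term is thus $\sigma_j(\mathbf u(\omega_{j-1}),-\mathbf v_i(\omega_j))$.

Average over $i$, including the linear term for block $0$. By (2), block $j$ of $3\nabla F(\mathbf w_*)$ equals
$$
\Big(-\frac{\sqrt{n_j}\,\sigma_j}n+\frac{n_{j+1}\sigma_{j+1}}n+\lambda_jr_j\Big)\mathbf u(\omega_j)=\mathbf 0 .
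$$
So $\mathbf w_*$ is a global minimizer, of norm $r$. Since $3F-\frac{\lambda_L}2\|\mathbf w_L\|^2$ is convex,
$$
F(\mathbf w)-F(\mathbf w_*)\ge\tfrac{\lambda_L}6\|\mathbf w_L-r_L\mathbf u(\omega_L)\|^2.
$$

Say that the output *names* $\omega\in\mathcal U_L$ if $\|\widehat{\mathbf w}_L-r_L\mathbf u(\omega)\|^2<r_L^2(1-\rho_L)/2$. By (4), it names at most one word. If it does not name $\omega_L$, its suboptimality is at least
$$
\lambda_Lr_L^2(1-\rho_L)/12=Gr^2.
$$
It remains to show that the output names $\omega_L$ with probability at most $3/4$.

**Step 3: what a query reveals.** Consider a pair $(i,\mathbf w)$ and a level $0\le j<L$. Let $(\mathbf y,\mathbf y')$ be the projection of $(\mathbf w_j,\mathbf w_{j+1})$ onto $C_{j+1,i}$. Say that the pair *names* $\omega\in\mathcal U_j$ if $\langle\mathbf y,\mathbf u(\omega)\rangle\ge\theta_j$. By convention, every pair names the root. Naming has three properties.

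(i) *A pair names at most $\Lambda_j=(\theta_j^2/r_j^2-\rho_j)^{-1}$ words of level $j$.* Indeed, suppose it names $M$ words. Sum their inequalities, and use (4) and $\|\mathbf y\|\le r_j$. This gives $M\theta_j\le r_j\sqrt{M+M^2\rho_j}$, so $M\le\Lambda_j$.

(ii) *The words named at level $j$ depend on $\pi$ only through the entries indexed by $\mathcal U_j$.* This is immediate from the definition of $C_{j+1,i}$.

(iii) *Fix all entries except $\pi(\omega)$. Whether the pair names $\omega$ does not depend on $\pi(\omega)$. If it does not name $\omega$, then $f_i(\mathbf w)$ and $\nabla f_i(\mathbf w)$ do not depend on $\pi(\omega)$ either.*

To prove (iii), suppose that $\omega$ is not named for some value of $\pi(\omega)$. Since $\mathbf y'\ge0$, the constraint (5) of $\omega$ is absent or strictly satisfied at $(\mathbf y,\mathbf y')$, whatever the value of $\pi(\omega)$. Deleting a strictly satisfied constraint does not change a projection onto a convex set. Neither does adding a satisfied one. So the projection is the same for all values of $\pi(\omega)$, which proves both claims.

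**Step 4: true words are not named early.** Fix the coins of the algorithm and the set $I$. Strengthen the full oracle so that a query at $\mathbf w$ returns the answers to all $n$ pairs $(i,\mathbf w)$. Number the queries by times $1,2,\dots$.

Say that a pair $(i,\mathbf w)$ *reads* share $i$ of level $j$ if it names $\omega_{j-1}$. At every level, the shares with $i\in I$ are read at time $0$. Order the reads of a level by time and then by index, ignoring repetitions. Let $\tau_j$ be the time at which the $q_j$-th holder of $\omega_j$ is read, with $\tau_j=\infty$ if this never happens.

We define two events.

- $B_j$ is the event that a query at a time at most $\tau_j$ names some $\omega_{j'}$ with $j'\ge j$, or that $\tau_j=\infty$ and the output names $\omega_L$.
- $Q_j$ is the event that the $q_j$-th holder occurs among the first $x$ reads of level $j$.

Let $W=1+(T+mn)\sum_{j<L}\Lambda_j$, which does not depend on $Z$. We claim that
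$$
\Pr(B_j)\le W/Z,\qquad\Pr(Q_j)\le\gamma_j.\tag{6}
$$

Condition on all entries other than $\pi(\omega_{j-1})$. The support, the key and the non-constant coefficients of $\omega_j$ are then independent and uniform. By (iii), the run depends on $\omega_j$ only through the shares that are read. Moreover, the index of each read is determined by the shares read before it.

Given the constant term of $\omega_j$, its values at any $q_j-1$ distinct nonzero points are independent and uniform. So we may generate the run, up to the moment when the $q_j$-th holder is found, as follows. Draw the support, and answer each read of a holder with a fresh uniform field element. This experiment is independent of the key.

The experiment determines all queries at times up to $\tau_j$, and it determines the output if $\tau_j=\infty$. By (ii), it also determines the words of levels at least $j$ that these name. By (i), there are at most $W$ such words.

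Following parents, each of these words has exactly one ancestor at level $j$, possibly itself. The event $B_j$ requires one of those ancestors to have the key of $\omega_j$. That key is uniform on $[Z]$ and independent of the experiment, so $\Pr(B_j)\le W/Z$.

In the same experiment, the field elements are independent of the support. The reads therefore probe distinct positions of a uniformly random $n_j$-subset. At each step, the remaining holders are uniformly placed among the unread positions. Hence $\Pr(Q_j)\le\gamma_j$, and (6) is proved.

**Step 5: counting.** Take $Z\ge4(L+1)W$, so that $\Pr(\bigcup_jB_j)\le1/4$. Suppose that no $B_j$ occurs and that the output names $\omega_L$. Then every $\tau_j$ is finite.

Charge the query at time $t$ to level $j$ if it reads a share of level $j$ and $t\le\tau_j$. No query is charged to two levels $j<j'$. Such a query would name $\omega_{j'-1}$ at a time at most $\tau_j$, and $B_j$ would occur.

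If $Q_j$ fails, then at least $x+1$ shares of level $j$ are read by time $\tau_j$. At most $x_0$ of them come from $I$. So level $j$ is charged either a full query or at least $x+1-x_0$ component queries.

Consequently $Q_j$ fails for at most $m+T/(x+1-x_0)$ levels, and it holds for at least $\Gamma$ levels. By (6) and Markov's inequality, this has probability at most $\sum_j\gamma_j/\Gamma\le1/2$.

The output thus names $\omega_L$ with probability at most $3/4$. Averaging over the coins and $I$, some table $\pi$ gives expected suboptimality at least $Gr^2/4$. After rescaling, this is $G/4$. ∎

### 6.3 Proof of Lemma 8

Put $\varphi_a=\min(4^a,2^{5-a})$, so that $(\varphi_0,\varphi_1,\varphi_2,\varphi_3,\dots)=(1,4,8,4,\dots)$. For $1\le j\le J$ and $a=J-j$, set
$$
n_j=\tfrac14(4p)^{2^a},\qquad\sigma_j=2^{-a},\qquad r_j=H\varphi_a .
$$
At level $0$, set $n_0=n$, $\sigma_0=n_1\sigma_1/\sqrt n$ and $r_0=H\varphi_J$.

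Levels $J<j\le L$ exist only if $p=1$. For these, set $n_j=\sigma_j=1$ and $r_j=H-3(j-J)$.

All widths lie in $[p,n]$, and $\sum_j1/n_j\le1+\frac13+h\le3h$. Also $r_L\ge H/4\ge1$.

*Condition (2).* Substitution gives $\sqrt{n_j}\,\sigma_j=n_{j+1}\sigma_{j+1}$ for every $j<L$. So $\lambda_j=0$ for $j<L$, and $\lambda_L=\sqrt p/(n\,r_L)\le1$.

*Condition (3).* For $J\le j<L$ we have $\theta_j=1$ and $\rho_j=0$. For $j<J$, with $a=J-j\ge1$, checking the cases $a=1$, $a=2$ and $a\ge3$ gives
$$
\frac{2\sigma_{j+1}}{r_j}=\frac{2^{2-a}}{H\varphi_a}\le\frac1{2H},\qquad\frac{r_{j+1}}{r_j\sqrt{n_{j+1}}}=\frac{\varphi_{a-1}}{\varphi_a\sqrt{n_{j+1}}}\le\frac1{4\sqrt p}.
$$
Hence $\theta_j/r_j\ge\sqrt\vartheta>\sqrt{\rho_j}$.

*The gap.* We have
$$
\sum_jr_j^2\le H^2\Big(h+\sum_{a\ge1}\varphi_a^2\Big)\le103\,hH^2.
$$
Together with $n_L=p$, $\sigma_L=1$, $r_L\ge H/4$ and $\rho_L<\vartheta$, this gives the stated bound on $G$. ∎

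**Remark (Lipschitz losses).** The large slope $\sigma_0$ accounts for only one level. For $J+1\le\log_2\log_2(4n)$, modify the short design by taking $p=\lfloor(4n)^{2^{-J}}/4\rfloor$. Then $\sigma_0\le1/2$, so $\|\nabla f_i(\mathbf 0)\|\le1$, while $G\ge c\,n^{-1+2^{-J-1}}$. The bound $\Omega(n\log\log n)$ therefore also holds for losses that are $2$-Lipschitz on the unit ball.

## 7. Summary

We determined the oracle complexity of smooth convex and strongly convex finite sums, and the minimax error of mixed optimization with component queries, up to universal constants. No bounded number of passes yields error $O(1/n)$. Each completed pass halves the distance between the exponent of the error and $-1$, so the slow initial phase of accelerated variance reduction is unavoidable.

Two questions remain. For the function oracle, our bounds match when $m\le\log_2\log_2T+O(1)$, but they differ by a factor of order $K$ for larger $m\le T$. Also, our instances have very high dimension, and we have not determined the smallest dimension in which the staircase appears.

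## 8. Bibliographic Notes

**Mixed optimization and variance reduction.** The model, MixedGrad and EMGD are due to Mahdavi, Zhang and Jin [1, 2, 3]. SVRG was found independently by Johnson and Zhang [4]. Direct acceleration was developed in [5, 6, 7].

Song, Jiang and Ma [8] obtained $O(n\log\log n+\sqrt{n/\epsilon})$ using the weight recursion of Algorithm 1, and Carmon et al. [9] reached the same bound by a proximal point method. Li [10] obtained $O(n+\sqrt{n/\epsilon})$ outside an intermediate range of accuracies. Theorem 1 shows that such an exception is necessary. Our upper bounds are refinements of these results, and the lower bounds are the main contribution.

Jin, Karmarkar, Sidford and Wang [11] showed that sampled functions can be reused across subproblems. For strongly convex sums this gives the trade-off $m^2T\approx\kappa$ up to logarithmic factors. Theorem 4 gives a lower bound of the same form.

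**Lower bounds.** Woodworth and Srebro [12] proved $\Omega(n+\sqrt{n/\epsilon})$ for general randomized algorithms. They also proved the strongly convex analogue for $\kappa$ at least of order $n$. Lan and Zhou [13] treated a restricted class of randomized methods. Hannah et al. [14] found the factor $1/\log(n/\kappa)$ for $\kappa\ll n$, with a lower bound for a restricted class of algorithms; see also [15].

**Techniques.** The levels of width one in our designs form a version of Nesterov's chain [16]. Hiding the next link behind a flat region comes from [12], and spreading the links of one chain over different losses appears in [15]. The norm constraint in $C_{j,i}$ plays the role of the wall function of [19].

Using many decoy directions is reminiscent of Feldman's construction [18], and the table $\pi$ is a form of pointer chasing [20]. Property (i) in Section 6.2 is the Johnson bound from coding theory. To our knowledge, the square-root force balance between levels and its combination with secret sharing [17] are new.
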